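\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\MSE}{\mathrm{MSE}}
\allowdisplaybreaks

\begin{document}

\title{Causal Transceiver Design for Over-the-Air Federated Learning: Optimal Convergence on Every Channel Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies over-the-air federated learning (FL) with non-convex losses, heterogeneous data, multiple local iterations, and both maximum and average transmit power budgets. The convergence bound of Zou \emph{et al.} for this system has an error floor proportional to the time-average aggregation error, and minimizing that floor requires the channels of all future rounds. We replace the floor by terms that decay with an \emph{effective horizon} $H$, which is defined for every channel sequence and every signal-to-noise ratio. The new bound is attained by an analog transceiver that uses neither future channels nor a fading model and never violates a budget. With exact gradients, allocating energy in proportion to the squared gradient norm gives a squared-gradient error of $O(1/H)$. We prove that, in high dimension, this is optimal on each individual channel sequence, even among coded schemes that know the sequence in advance, up to a factor depending only on the number of devices and the heterogeneity level. In contrast, every causal power policy that depends on the channels alone loses a factor of order $\min\{\rho,\log T\}$ on some sequence, where $\rho$ is the ratio of the two budgets and $T$ is the number of rounds.
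\end{abstract}

\begin{IEEEkeywords}
Federated learning, over-the-air computation, causal power control, minimax lower bound.
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), edge devices train a common model by repeatedly sending local updates to a server \cite{mcmahan}. Over-the-air computation (AirComp) lets all devices send these updates at once, since the wireless channel itself forms the sum that the server needs \cite{nazer,yang}. The sum is distorted by fading and receiver noise. A device can reduce the distortion by spending more energy, but its energy must last for the whole training process. How much it should spend now therefore appears to depend on channels that it has not yet seen.

\subsection{Motivation and Contributions}
Zou \emph{et al.} \cite[Theorem 1]{zou} bounded the time-average squared gradient norm of AirComp-assisted FL by an optimization term, a sampling term, and a multiple of the time-average mean squared error (MSE) of aggregation. This result leaves three issues. First, the MSE term does not decay with the number of rounds. Second, their algorithm for minimizing it needs the channel state information (CSI) of all rounds, while their causal alternative, a neural network that maps current CSI to powers, has no proven guarantee of performance or feasibility. Third, there is no converse, so the value of future CSI is unknown. We address these issues under the same channel model and budgets, using a new transceiver. Our contributions are the following.
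\begin{itemize}
\item We prove a convergence bound for arbitrary channel sequences in terms of an effective horizon $H$ (Theorem \ref{thm1}). The horizon accounts for the best power allocation in hindsight, yet the transceiver is causal and always feasible. The assumptions are weaker than those of \cite{zou}, and under the heterogeneity condition of \cite{zou} there is no error floor.
\item For exact gradients, we give a causal gradient-guided energy allocation whose error is $O(1/H)$, with no logarithmic factor (Theorem \ref{thm2}).
\item We prove an $\Omega(1/H)$ lower bound for each channel sequence, allowing future CSI, coding, feedback, and data-dependent powers (Theorem \ref{thm3}). Hence, in this setting, future CSI is worth at most a constant factor.
\item We show that causal policies mapping CSI alone to powers lose a factor of order $\min\{\rho,\log T\}$ (Theorem \ref{thm4}).
\end{itemize}

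\subsection{Related Works}
\subsubsection{Convergence of AirComp-assisted FL}
Convergence without a floor is known under statistical channel models, for example through the time-varying precoding of Sery \emph{et al.} \cite{sery}. Abrar and Michelusi \cite{abrar} derived a bias--variance trade-off for non-convex losses and unequal path losses. The closest recent result is that of Xiang \emph{et al.} \cite{xiang}, who obtained an unbiased $O(1/\sqrt T)$ rate without knowing the fading law. They impose a per-round power constraint and assume that links are active independently, with probabilities bounded away from zero. Theorem \ref{thm1} needs no such assumption, handles long-term budgets, and recovers this order in $T$ as a special case.

\subsubsection{Power control across rounds}
Cao \emph{et al.} \cite{cao} optimized long-term power with non-causal CSI. Causal designs based on Lyapunov optimization appear in \cite{sun,wang}, and regret and constraint-violation bounds appear in \cite{delayed}. Gradient statistics were used for power control in \cite{zhang}, and retransmission of an update was studied in \cite{hellstrom}. To our knowledge, no earlier causal design has been shown to match all non-causal schemes on each channel sequence.

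\subsubsection{Lower bounds and online algorithms}
Lower bounds for convex optimization over static Gaussian channels were given in \cite{jha,jha2}. Our converse borrows randomly rotated chains from Carmon \emph{et al.} \cite{carmon} and the splitting of a chain among machines from Arjevani and Shamir \cite{arjevani}. It needs a different chain, in which each link takes order $N$ nats to communicate in dimension $N$. Our threshold rule and its analysis are in the spirit of online primal--dual and streaming methods \cite{buchbinder,sieve}. The channel sequences in Theorem \ref{thm4} adapt the rising prices of one-way trading \cite{elyaniv}.

\subsection{Organization and Notations}
Section II gives the model and Section III the convergence bound. Sections IV and V construct the transceivers. Section VI contains the lower bounds, and Section VII concludes. The proofs of the theorems and lemmas are in the Appendix.

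Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

\section{System Model}
\subsection{Federated Learning Model}
A server and $K$ devices seek a stationary point of $F=\frac1K\sum_{k=1}^KF_k$ on $\mathbb R^N$, starting from $\bm w(0)$. Device $k$ can compute up to $\phi\ge1$ stochastic gradients of $F_k$ per round. Given a global model $\bm w$, it sets $\bm w_k(0)=\bm w$, performs $n$ local iterations, and forms its update $\bm\theta_k$:
\begin{equation}\label{local}
\bm w_k(i+1)=\bm w_k(i)-\lambda\tilde{\bm g}_k(i),\qquad
\bm\theta_k=\frac1n\sum_{i=0}^{n-1}\tilde{\bm g}_k(i).
\end{equation}

\subsection{Over-the-Air Federated Learning}
After phase compensation, the signal received in round $t\in\{0,\dots,T-1\}$ is
\begin{equation}\label{channel}
\bm y(t)=\sum_{k=1}^K\sqrt{p_k(t)}\,|h_k(t)|\,\bm s_k(t)+\bm n(t),\qquad \|\bm s_k(t)\|^2\le N,
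\end{equation}
with independent noise $\bm n(t)\sim\mathcal N(\bm 0,\sigma^2\bm I_N)$. The channel sequence is arbitrary and fixed. Random channels that are independent of the noise and the samples are covered by conditioning. A power array $p$ is \emph{feasible} if
\begin{equation}\label{budget}
0\le p_k(t)\le P_k^{\max},\qquad \sum_{t=0}^{T-1}p_k(t)\le T\bar P_k,
\end{equation}
where $0<\bar P_k\le P_k^{\max}$. We put
\[
\rho=\max_k P_k^{\max}/\bar P_k,\qquad \ell=\min\{\rho,\,1+\ln T\}.
\]
As in \cite{zou}, the current CSI is available, and the downlink and the exchange of normalizing scalars are error-free.

In \cite{zou}, each update occupies one round, and $\bm y(t)$ is divided by $\sqrt{\eta(t)}$. We allow an update to occupy a \emph{frame} $I$ of consecutive rounds. The server announces a number $M$ with
\begin{equation}\label{norm}
\max_k\|\bm\theta_k\|^2\le M\le2\max_k\|\bm\theta_k\|^2,
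\end{equation}
as in the normalizations of \cite{sery,xiang}. The devices use $\bm s_k=\sqrt{N/M}\,\bm\theta_k$ throughout the frame, or $\bm s_k=\bm 0$ if $M=0$. With receive weights $b(t)\ge0$, the server forms
\begin{equation}\label{estimate}
\hat{\bm\theta}=\frac1K\sqrt{\frac MN}\sum_{t\in I}b(t)\bm y(t)
=\frac1K\sum_{k=1}^Ka_k\bm\theta_k+\frac1K\sqrt{\frac MN}\sum_{t\in I}b(t)\bm n(t),
\end{equation}
where $a_k=\sum_{t\in I}b(t)\sqrt{p_k(t)}|h_k(t)|$. It then moves to $\bm w^+=\bm w-\gamma\hat{\bm\theta}$. The use of separate local and global learning rates follows \cite{scaffold}.

\section{Convergence Analysis}
\subsection{Preliminary}
\subsubsection{Non-i.i.d. data}
\begin{definition}\label{def1}
The losses have heterogeneity $(\chi,\zeta,\kappa)$, where $\chi,\kappa\ge1$ and $\zeta\ge0$, if for all $\bm w$,
\[
\frac1K\sum_{k}\|\nabla F_k(\bm w)\|^2\le G(\bm w)^2:=\chi\|\nabla F(\bm w)\|^2+\zeta^2,\qquad
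\max_k\|\nabla F_k(\bm w)\|^2\le\kappa G(\bm w)^2 .
\]
\end{definition}
\begin{remark}
The second inequality always holds with $\kappa=K$, so it is not an extra assumption. The condition of \cite{zou}, evaluated at a common point, is the case $\zeta=0$.
\end{remark}

\subsubsection{Basic assumptions}
\begin{assumption}[Initial gap]
$F(\bm w(0))-F^*\le\Delta$, where $F^*=\inf F$.
\end{assumption}
\begin{assumption}[Smoothness]
Each $\nabla F_k$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Sampling noise]
Given the past, $\tilde{\bm g}_k(i)$ has mean $\nabla F_k(\bm w_k(i))$ and variance at most $\xi^2$. Different devices sample independently.
\end{assumption}
These constants are known to the algorithms. We do not use Assumption 4 of \cite{zou}, which bounds the variance of the entries of each update by a constant $\Gamma$.

\subsubsection{Effective horizon}
Fix two design parameters: a noise level $\omega>0$ and an integer $s\ge1$ such that
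\begin{equation}\label{mu}
\mu:=1-\sqrt{\chi(s-1)/K}>0 .
\end{equation}
A frame will be allowed to leave out up to $s-1$ devices, so progress is obstructed only when some $s$ devices are jointly weak. For a set $S$ of devices, let
\[
\SNR_S(t;p)=\frac1{\sigma^2}\Big(\sum_{k\in S}\sqrt{p_k(t)}\,|h_k(t)|\Big)^2 .
\]
\begin{definition}\label{def2}
A \emph{cover} $\mathcal C$ is a partition of the rounds into intervals $I_1,\dots,I_J$, together with sets $S_1,\dots,S_J$ of $s$ devices each. Let $I_j^\circ$ be $I_j$ without its last round. The cost of the cover and the \emph{effective horizon} are
\[
\mathrm{cost}_\omega(\mathcal C,p)=J+\omega\sum_{j=1}^J\sum_{t\in I_j^\circ}\SNR_{S_j}(t;p),\qquad
H_\omega=\min_{\mathcal C}\ \max_{p\ \text{feasible}}\ \mathrm{cost}_\omega(\mathcal C,p).
\]
\end{definition}
Clearly $H_\omega\ge1$, and the cover by single rounds gives $H_\omega\le T$. Every round either ends an interval or contributes its signal-to-noise ratio (SNR). Thus, for each feasible $p$,
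\begin{equation}\label{Hlower}
H_\omega\ge\sum_{t=0}^{T-1}\min\Big\{1,\ \omega\min_{|S|=s}\SNR_S(t;p)\Big\}.
\end{equation}

\subsection{Convergence Bound}
\begin{theorem}\label{thm1}
Let Definition \ref{def1}, Assumptions 1--3, and \eqref{mu} hold. On every channel sequence, the algorithm of Section IV is causal, satisfies \eqref{budget}, and returns $\hat{\bm w}$ with
\begin{align}\label{main}
\mu^2\,\E\|\nabla F(\hat{\bm w})\|^2\lesssim{}&
\underbrace{\frac{(1+\omega\kappa\chi)\,\ell L\Delta}{H_\omega}}_{\text{initial gap}}
+\underbrace{\sqrt{\frac{(1+K^2\omega)L\Delta\xi^2}{K\phi H_\omega}}}_{\text{sampling noise}}\notag\\
&+\underbrace{\sqrt{\frac{\ell\omega\kappa L\Delta\zeta^2}{H_\omega}}+\frac{(s-1)\zeta^2}{K}}_{\text{absent when }\zeta=0}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}
The output is a uniformly chosen iterate of one epoch, so the left-hand side is a time average, as in \cite{zou}. There is no floor if $\zeta=0$ or $s=1$.

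For comparison, Theorem 1 of \cite{zou} assumes $\zeta=0$ and has the additive term
\begin{equation}\label{floor}
\frac{1+2\lambda L}{\phi-1}\,\frac{N\Gamma(K+1)}{K^2}\,\frac1T\sum_t\MSE(t),\quad
\MSE(t)=\sum_k\Big(\frac{\sqrt{p_k(t)}|h_k(t)|}{\sqrt{\eta(t)}}-1\Big)^2+\frac{\sigma^2}{\eta(t)}.
\end{equation}

\begin{corollary}\label{cor1}
Let $\zeta=0$. Suppose that some feasible $\{p_k(t),\eta(t)\}$, possibly optimized in hindsight, has time-average MSE at most $\bar m$, where $0<\bar m\le K/(16\chi)$. With $s=\lceil K/(4\chi)\rceil$ and $\omega=4\bar m/s^2$, the causal algorithm achieves
\[
\E\|\nabla F(\hat{\bm w})\|^2\lesssim\Big(1+\frac{\chi^3\bar m}{K}\Big)\frac{\ell L\Delta}{T}+\sqrt{\frac{(1+\chi^2\bar m)L\Delta\xi^2}{K\phi T}} .
\]
\end{corollary}
\begin{proof}
Fix $|S|=s$ and let $X=\sum_{k\in S}\sqrt{p_k(t)}|h_k(t)|$. By the Cauchy--Schwarz inequality,
\[
\MSE(t)\ge\min_b\Big\{\frac{(bX-s)^2}{s}+\sigma^2b^2\Big\}=\frac{s^2}{s+\SNR_S(t;p)} .
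\]
At least $T/2$ rounds have $\MSE(t)\le2\bar m\le s/2$. In each of them, $\SNR_S(t;p)\ge s^2/(4\bar m)=1/\omega$ for all $S$. Hence $H_\omega\ge T/2$ by \eqref{Hlower}. Apply \eqref{main} with $\mu>1/2$ and $\kappa=K$.
\end{proof}

\begin{remark}
The MSE thus affects only the coefficients of vanishing terms. Theorem \ref{thm1} also applies when the MSE is large. Call a window of rounds good if every device has a gain above a fixed threshold in some round of it. Under the powers $p_k(t)=\bar P_k$, a good window costs every cover at least a positive constant. Suppose, for example, that the devices take turns having unit gain while all other gains are zero. Then $\MSE(t)\ge K-1$ for every transceiver, but $H_\omega=\Omega(T/K)$. In the model of \cite{xiang} with activation probabilities at least $c$, disjoint windows of length $\lceil c^{-1}\ln(2K)\rceil$ are independently good with probability at least $1/2$. Taking $s=1$ and $\rho=1$ then gives the rate $O(1/\sqrt T)$ for any $\zeta$.
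\end{remark}

\section{Causal Transceiver Design}
\subsection{Transmit Powers and Receive Weights in a Frame}
A frame is given a share $\nu>0$ of each energy budget. Device $k$ keeps a residual $r_k$, initially $1$. In round $t$, define
\begin{equation}\label{f}
f_{k,t}(b)=\min\Big\{b^2\nu T\bar P_k|h_k(t)|^2,\ b\sqrt{P_k^{\max}}\,|h_k(t)|\Big\},\qquad \vartheta=\frac{\sigma^2}{K\omega},
\end{equation}
and choose
\begin{equation}\label{b}
b(t)=\max\Big\{b\ge0:\ \sum_{k}\min\{r_k,f_{k,t}(b)\}\ge\vartheta b^2\Big\}.
\end{equation}
The set in \eqref{b} is compact and contains $0$. The sum divided by $b^2$ is non-increasing, so $b(t)$ can be found by bisection. Device $k$ sets
\begin{equation}\label{power}
a_k(t)=\min\{r_k,f_{k,t}(b(t))\},\qquad p_k(t)=\frac{a_k(t)^2}{b(t)^2|h_k(t)|^2},\qquad r_k\leftarrow r_k-a_k(t),
\end{equation}
with $p_k(t)=0$ if $a_k(t)=0$. The frame closes as soon as fewer than $s$ residuals are positive. A \emph{capped} frame follows the same rule with $f_{k,t}(b)=b\sqrt{\bar P_k}|h_k(t)|$ and needs no share.

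Part (b) of the next lemma is the main step. If the rule opens few frames, then those frames form a cover that is cheap for \emph{every} feasible power array.

\begin{lemma}\label{lem1}
(a) In a frame with share $\nu$, we have $p_k(t)\le P_k^{\max}$ and $\sum_tp_k(t)\le\nu T\bar P_k$. In a capped frame, $p_k(t)\le\bar P_k$. In a closed frame of either kind, all $a_k$ lie in $[0,1]$, at most $s-1$ of them differ from $1$, and $\sigma^2\sum_tb(t)^2\le\omega K^2$.

(b) Suppose that the $T$ rounds consist of $T_0$ silent rounds and $J$ frames, the last of which may be unfinished. If the frames have shares $\nu_1,\dots,\nu_J$, then
\begin{equation}\label{certificate}
H_\omega\le T_0+3J+\frac2{\min_j\nu_j},
\end{equation}
where the last term is $0$ if $J=0$. If all frames are capped, then $H_\omega\le T_0+(1+\rho)J$.
\end{lemma}
\begin{proof}
See Appendix E.
\end{proof}

\subsection{Allocation Across Frames}
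Put $A=1+\omega\kappa\chi$ and $V=(1+K^2\omega)\xi^2/(K\phi)$. For $m=1,2,4,\dots$, define
\begin{align}
\mathcal E_m&=\max\bigg\{\frac{36AL\Delta}{\mu m},\sqrt{\frac{\omega\kappa L\Delta\zeta^2}{m}}\bigg\},&
\gamma_m&=\frac{\Delta}{m\mathcal E_m},\notag\\
n_m&=\phi\Big(1+\Big\lfloor\frac{L\Delta V}{m\mathcal E_m^2}\Big\rfloor\Big),&
\lambda_m&=\frac1{Ln_m}\min\bigg\{\frac{\mu}{4\sqrt\chi},\sqrt{\frac{L\Delta}{m(\zeta^2+\xi^2/n_m)}}\bigg\},\label{parameters}
\end{align}
with $1/0=\infty$. The algorithm of Theorem \ref{thm1} is as follows.
\begin{enumerate}
\item Run epochs of sizes $m=1,2,4,\dots$ until the rounds are exhausted. The epoch of size $m$ starts from $\bm w(0)$ and makes $m$ updates with parameters $(n_m,\lambda_m,\gamma_m)$.
\item For each update, compute \eqref{local} over $n_m/\phi$ rounds. The frame opens in the last of these rounds, and the earlier ones are silent.
\item If $\rho\le1+\ln T$, use capped frames. Otherwise, give the $j$-th frame, counted over all epochs, the share $\nu_j=1/(j(1+\ln T))$.
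\item Return a uniformly chosen one of the $m$ models at which the last completed epoch computed its updates. If no epoch is complete, return $\bm w(0)$.
\end{enumerate}

\section{Gradient-Guided Energy Allocation}
The factor $\ell$ in \eqref{main} is the cost of guessing how many frames the channel will support. The gradients make this guess unnecessary. Along a descent trajectory their squared norms have a bounded sum, so they can serve as energy shares. By \eqref{certificate}, the transceiver can fall behind the effective horizon only if some share is small. With this choice of shares, a small share means that a nearly stationary point has already been found.

Let $\xi=\zeta=0$. Take $\omega=1$, $n=\phi$, and
\[
\lambda=\frac{\mu}{4\sqrt\chi L\phi},\qquad \gamma=\frac{\mu}{36(1+\kappa\chi)L},\qquad U=\frac{144\kappa\chi\Delta}{\gamma\mu}.
\]
The algorithm consists of runs $r=1,2,\dots$, each starting from $\bm w(0)$. At each model in run $r$, it takes the following steps.
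\begin{enumerate}
\item Round $\max_k\|\bm\theta_k\|^2$ up to the grid $\{0\}\cup\{2^iU:i\in\mathbb Z\}$ to obtain $M$. If $M\le U/T$, stop and return the current model.
\item If the values of $M$ in this run, including the current one, sum to more than $U$, abandon the run. Start run $r+1$ in the same round, using the stored updates at $\bm w(0)$.
\item Otherwise, open a frame with share $\nu=2^{-r}M/U$, and update the model when the frame closes.
\end{enumerate}
If the rounds run out, the output is the model with the smallest $M$ among those at which a frame was opened. Only $O(\log T)$ values of $M$ need to be distinguished, so each device sends $O(\log\log T)$ control bits per round.

\begin{theorem}\label{thm2}
Let the conditions of Theorem \ref{thm1} hold with $\xi=\zeta=0$. On every channel sequence, this algorithm is causal, always satisfies \eqref{budget}, and achieves
\[
\E\|\nabla F(\hat{\bm w})\|^2\lesssim\Big(\frac{\kappa\chi}{\mu}\Big)^2\frac{L\Delta}{H_1}.
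\]
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{Fundamental Limits}
We compare our designs with the following class. In each round of a \emph{scheme}, every device makes at most $Q$ adaptive queries for the exact value and gradient of its own loss, at arbitrary points. It may then send $Q$ error-free bits to the server. Finally, it transmits over \eqref{channel}, with signal and power being arbitrary functions of what it knows. The budgets \eqref{budget} must hold whatever the devices observe. The downlink is unlimited, randomness may be shared, and all nodes may know the entire channel sequence. The server has no direct access to the losses and outputs $\hat{\bm w}$ after $T$ rounds.

A scheme is \emph{channel-driven} if its array $p$ is a deterministic function of the channel sequence. We then write $H_1(p)=\min_{\mathcal C}\mathrm{cost}_1(\mathcal C,p)\le H_1$. A channel-driven scheme is \emph{causal} if $p_k(t)$ depends only on the channels up to round $t$.

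\begin{theorem}\label{thm3}
Let $s\le K/2$ and $\chi>K/s$. There are $c>0$, depending only on $\chi$ and $K/s$, and $N_0=N_0(K,s,\chi,T,Q)$ with the following property. For all $N\ge N_0$, all budgets, every channel sequence, and every scheme, there are losses with heterogeneity $(\chi,0,\chi)$ that satisfy Assumptions 1--2 and give
\[
\E\|\nabla F(\hat{\bm w})\|^2\ge c\binom Ks^{-1}\frac{L\Delta}{H_1}.
\]
For a channel-driven scheme, the bound improves to $cL\Delta/H_1(p)$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{corollary}\label{cor2}
Suppose that $K/\chi$ is not an integer and that $s=\lceil K/\chi\rceil\le K/2$. Let $\xi=\zeta=0$, let $Q$ be large enough to run the algorithm of Section V, and let $N\ge N_0$. For every channel sequence and all budgets, the minimax value of $\E\|\nabla F(\hat{\bm w})\|^2$ over all schemes is $\Theta(L\Delta/H_1)$, with constants depending only on $K$ and $\chi$. A causal analog transceiver attains this order.
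\end{corollary}
\begin{proof}
Since $(s-1)\chi<K<s\chi$, Theorem \ref{thm2} with $\kappa=K$ and Theorem \ref{thm3} apply with the same $s$.
\end{proof}

\begin{theorem}\label{thm4}
In the setting of Theorem \ref{thm3}, let $T\ge2$ and let all devices have budgets $\bar P$ and $\rho\bar P$. For every causal channel-driven scheme, there are a channel sequence and losses as in that theorem such that
\[
\E\|\nabla F(\hat{\bm w})\|^2\gtrsim c\,\ell\,\frac{L\Delta}{H_1}.
\]
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
Theorem \ref{thm4} covers any feasible network that maps CSI to powers, however it is trained. Its factor $\ell$ is the one in the first term of \eqref{main}. Our lower bounds concern only that term. We do not claim that the terms in $\xi$ and $\zeta$ are optimal on each sequence, or that the dependence on $K$ and $\chi$ is sharp.
\end{remark}

\section{Conclusion}
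We replaced the time-average MSE in the convergence bound of over-the-air FL by an effective horizon, and attained the resulting bound causally on arbitrary channels. With exact gradients in high dimension, this horizon determines the minimax error on each channel sequence. Causal power control based on CSI alone loses a factor of order $\min\{\rho,\log T\}$, and a quantized gradient norm is enough to remove that loss. The corresponding characterization with sampling noise remains open.

\appendix
\subsection{Proof of Theorem \ref{thm1}}
We use the following lemma, which is proved in Appendix E.
\begin{lemma}\label{lem2}
Condition on the history before an update from $\bm w$. Suppose that this history determines the weights of the frame and that the frame closes. If $\alpha:=\lambda nL\le\mu/(4\sqrt\chi)$ and $\gamma\le\mu/(36AL)$, then
\[
\E F(\bm w^+)\le F(\bm w)-\frac{\gamma\mu}8\|\nabla F(\bm w)\|^2+\frac{2\gamma}\mu W_1+18L\gamma^2W_2,
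\]
where
\[
W_1=\frac{3(s-1)\zeta^2}K+48\alpha^2\Big(\zeta^2+\frac{\xi^2}n\Big),\qquad
W_2=\frac{\phi V}{n}+\omega\kappa\zeta^2 .
\]
\end{lemma}

There are at most $T$ frames, so the shares, when used, sum to at most $1$. Lemma \ref{lem1}(a) gives feasibility. All frame boundaries and weights depend only on the channels, so Lemma \ref{lem2} applies to every completed update.

In the epoch of size $m$, the choices \eqref{parameters} meet the conditions of Lemma \ref{lem2} and give
\[
W_1\le\frac{3(s-1)\zeta^2}K+\frac{48L\Delta}m\le\frac{3(s-1)\zeta^2}K+2\mu\mathcal E_m,\qquad L\gamma_mW_2\le2\mathcal E_m .
\]
Telescoping over a completed epoch with models $\bm w^0,\dots,\bm w^{m-1}$ yields
\begin{equation}\label{epoch}
\frac1m\sum_{i<m}\E\|\nabla F(\bm w^i)\|^2\le\frac8\mu\Big(\frac\Delta{\gamma_mm}+\frac{2W_1}\mu+18L\gamma_mW_2\Big)
\lesssim\frac{\mathcal E_m}\mu+\frac{(s-1)\zeta^2}{\mu^2K}.
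\end{equation}

Now let $m$ be the size of the first epoch that is not completed. Fewer than $2m$ frames have been opened. An epoch of size $m'$ has at most $L\Delta V/\mathcal E_{m'}^2$ silent rounds, and this bound at least doubles from one epoch to the next. Thus $T_0\le2L\Delta V/\mathcal E_m^2$. For either kind of frame, Lemma \ref{lem1}(b) gives
\[
H_\omega\le T_0+5\ell J\le\frac{2L\Delta V}{\mathcal E_m^2}+10\ell m .
\]
Hence either $\mathcal E_m\le2\sqrt{L\Delta V/H_\omega}$ or $m\ge H_\omega/(20\ell)$. In both cases,
\[
\mathcal E_m\lesssim\frac{A\ell L\Delta}{\mu H_\omega}+\sqrt{\frac{L\Delta V}{H_\omega}}+\sqrt{\frac{\ell\omega\kappa L\Delta\zeta^2}{H_\omega}} .
\]
If $m\ge2$, apply \eqref{epoch} to the epoch of size $m/2$ and use $\mathcal E_{m/2}\le2\mathcal E_m$. If $m=1$, use $\|\nabla F(\bm w(0))\|^2\le2L\Delta\le\mathcal E_1$. This proves \eqref{main}. \qed

\subsection{Proof of Theorem \ref{thm2}}
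The shares in run $r$ sum to at most $2^{-r}$, so the powers are feasible. With exact gradients, the drift bound \eqref{drift} below gives
\[
\Big\|\frac1K\sum_k\bm\theta_k-\nabla F(\bm w)\Big\|\le\tfrac12\|\nabla F(\bm w)\|,\qquad
\|\bm\theta_k\|\le\tfrac32\|\nabla F_k(\bm w)\| .
\]
Therefore
\begin{equation}\label{sandwich}
\tfrac14\|\nabla F(\bm w)\|^2\le M\le\tfrac92\kappa\chi\|\nabla F(\bm w)\|^2 .
\end{equation}
In particular, $M\le9\kappa\chi L\Delta\le U$ at $\bm w(0)$, so no run is abandoned at its first model.

Condition on the history at the start of a run, and let $\bm w^0,\dots,\bm w^\tau$ be the models it visits. The history on arrival at a model determines whether a frame is opened, its weights, and whether it closes in time. Thus $\tau\le T$ is a stopping time. By Lemma \ref{lem2} with $W_1=W_2=0$, the process
\[
F(\bm w^i)-F^*+\frac{\gamma\mu}8\sum_{i'<i}\|\nabla F(\bm w^{i'})\|^2,
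\]
stopped at $\tau$, is a supermartingale. Moreover, $\frac{\gamma\mu}8\|\nabla F\|^2\le\frac1{2L}\|\nabla F\|^2\le F-F^*$. It follows that $\E\sum_{i\le\tau}\|\nabla F(\bm w^i)\|^2\le8\Delta/(\gamma\mu)$. By \eqref{sandwich}, the values of $M$ in the run have expected sum at most $U/4$. The run is therefore abandoned with conditional probability at most $1/4$. The number $R$ of runs satisfies
\[
\E\,2^R\le\sum_{r\ge1}2^r4^{-(r-1)}=4 .
\]

Let $\hat M$ be the value of $M$ at the output. If the algorithm stops in step 1, then $\hat M\le U/T\le U/H_1$. Otherwise its $J$ frames fill all rounds, $J\hat M\le RU$, and every share is at least $2^{-R}\hat M/U$. Lemma \ref{lem1}(b) holds for each realization and gives
\[
H_1\le(3R+2^{R+1})\frac U{\hat M}\le2^{R+2}\frac U{\hat M}.
\]
Thus $\E\|\nabla F(\hat{\bm w})\|^2\le4\E\hat M\le64U/H_1$. Finally, $U\lesssim(\kappa\chi/\mu)^2L\Delta$. \qed

\subsection{Proof of Theorem \ref{thm3}}
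Assume without loss of generality that $\bm w(0)=\bm 0$. We build a chain of $d$ links. At link $j$, a set $O_j$ of $s$ devices, called the owners, can find a direction $\bm v_j$. The other devices must learn $\bm v_j$ through the channel before anyone can find the next direction $\bm u_j$. The length $d$ and the sets $O_j$ are chosen in Step 2.

\emph{Step 1: The losses.}
Let $q=K/s-1\ge1$. Choose $\delta\in(0,1/2]$ with $1+q/(1-\delta)^2\le\chi$, and put
\[
\epsilon_1=10^{-2},\quad\epsilon_2=10^{-3},\quad\epsilon_3=10^{-5},\quad
\tau_0=\frac{\delta\epsilon_1}2,\quad\delta_0=\frac{\delta\epsilon_3}{2\sqrt d},\quad R_0=6\sqrt d .
\]
Fix a smooth $\Lambda:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\Lambda'|\le2$. Define $\Upsilon$ and $\psi$ by $\Upsilon(0)=\psi(0)=0$ and
\[
\Upsilon'(x)=\min\{1,2(x-\delta_0)_+\},\qquad\psi'(x)=\Lambda(x/\tau_0).
\]
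For orthonormal vectors $\bm u_1,\bm v_1,\dots,\bm u_d,\bm v_d$, let
\begin{equation}\label{base}
B(\bm x)=\tfrac12\|\bm x\|^2-\Lambda(\|\bm x\|/R_0)\sum_{l=1}^d\Upsilon(\langle\bm u_l,\bm x\rangle).
\end{equation}
Let $\mathcal V$ be the set of vertices $\bm o=\sum_lo_l\bm u_l$ with $o_l\in\{0,1\}$. The \emph{level} of $\bm o$ is one plus the largest $l$ with $o_l=1$, and $\bm 0$ has level $1$. Around each vertex of level $j\le d$, place a closed ball of radius $1/4$, also said to have level $j$. These balls are disjoint. In such a ball, write $\bm z=\bm x-\bm o$ and $\tau=\langle\bm v_j,\bm z\rangle$, and define
\[
\Phi=\epsilon_1\tau\Lambda(8\|\bm z\|),\qquad
\Psi=\epsilon_1\psi(\tau)\Lambda(8\|\bm z\|),\qquad
\Xi=\epsilon_3\langle\bm u_j,\bm z\rangle\Lambda\Big(\frac{\|\bm z-\epsilon_1\bm v_j\|}{\epsilon_2}\Big),
\]
\begin{equation}\label{losses}
F_k=\begin{cases}B-\Phi-q\Psi,&k\in O_j,\\ B-\Phi+\Psi-(1+1/q)\,\Xi,&k\notin O_j.\end{cases}
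\end{equation}
The average of these losses is $F=B-\Phi-\Xi$. Outside the balls, set $F_k=B$ for all $k$. The next lemma is proved in Appendix E.

\begin{lemma}\label{lem3}
These losses have heterogeneity $(\chi,0,\chi)$ and are $L_0$-smooth, with $L_0$ depending only on $q$ and $\delta$. They satisfy $F(\bm 0)-\inf F\le2d$. Moreover, $\|\nabla F(\bm x)\|\ge\epsilon_3/2$ whenever $\langle\bm u_d,\bm x\rangle\le1/2$ or $\|\bm x\|\ge R_0$.
\end{lemma}

Replacing $F_k(\bm x)$ by $(L\varsigma^2/L_0)F_k(\bm x/\varsigma)$, where $\varsigma^2=L_0\Delta/(2dL)$, enforces Assumptions 1--2 and multiplies squared gradients by $L\Delta/(2dL_0)$. We work with the unscaled losses and draw the orthonormal system uniformly at random.

\emph{Step 2: An auxiliary experiment.}
Fix a cover attaining $H_1$. As the scheme runs, divide each interval of the cover into \emph{stages}. In an interval with set $S$, a stage ends with round $t$ if the interval ends there, or if the sum of $\SNR_S(\cdot\,;p)$ from the start of the stage through round $t$ exceeds $\tau_0^2$. A stage that does not end its interval contributes more than $\tau_0^2$ to the cost. Since the realized powers are feasible, there are at most $H_1/\tau_0^2$ stages.

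Let $d=\binom Ks\lceil H_1/\tau_0^2\rceil$, and let $O_1,\dots,O_d$ cycle through all sets of $s$ devices. When a stage begins, give it the smallest index $j$ that exceeds the index of the previous stage and has $O_j=S$. All indices are at most $d$.

For a channel-driven scheme, use a cover attaining $H_1(p)$ instead. The stages are then deterministic. We take $d\le H_1(p)/\tau_0^2$ to be their number, and $O_j$ to be the set of the $j$-th stage. In both cases, $d$ is bounded in terms of $K,s,\chi,T$.

In the auxiliary experiment, queries made during the stage with index $j$ are answered from truncated losses, obtained in three steps:
\begin{itemize}
\item delete the terms $l\ge j$ from \eqref{base};
\item delete the modifications in balls of level greater than $j$;
\item for $k\notin O_j$, also delete the modifications in balls of level $j$.
\end{itemize}
For non-owners, the truncated losses depend only on $\mathcal U_j=(\bm u_l,\bm v_l)_{l<j}$. For owners, they depend only on $\mathcal U_j$ and $\bm v_j$. Call a query $\bm x$ in this stage \emph{bad} if
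\begin{itemize}
\item[(i)] $\|\bm x\|\le2R_0$ and $\langle\bm u_l,\bm x\rangle\ge\delta_0$ for some $l\ge j$; or
\item[(ii)] it is made by a non-owner, lies in a ball of level $j$, and has $\tau\ge\tau_0$.
\end{itemize}
Near a query that is not bad, the true and truncated losses agree. Indeed, the deleted terms of \eqref{base} vanish there. Membership in a ball of higher level would require $\langle\bm u_l,\bm x\rangle\ge3/4$ for some $l\ge j$. Finally, $\tau<\tau_0$ implies $\Phi=\Psi$ and $\Xi=0$. Thus, when run with the same randomness, the true and auxiliary experiments coincide unless the latter has a bad query.

\emph{Step 3: Bad queries are unlikely.}
We use the spherical cap bound \cite[Lemma 2.2]{ball}: if $\bm v$ is uniform on the unit sphere of an $n'$-dimensional subspace and $\|\bm z\|\le1$, then $\Pr(\langle\bm v,\bm z\rangle\ge x)\le e^{-n'x^2/2}$ for $x>0$.

Fix $j$. Whether index $j$ is used, and the history before its stage, depend on the orthonormal system only through $\mathcal U_j$. The queries in that stage depend on it only through $\mathcal U_j$ and $\bm v_j$. Given these vectors, each $\bm u_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $N-2d$. A union bound over $j$, $l$, and the queries shows that type (i) has probability at most
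\[
d^2KQT\exp\big(-(N-2d)\delta_0^2/(8R_0^2)\big).
\]
The auxiliary experiment never uses $\bm u_d$. Hence the probability that its output has $\|\hat{\bm w}\|<R_0$ and $\langle\bm u_d,\hat{\bm w}\rangle>1/2$ is at most $\exp(-(N-2d)/(8R_0^2))$.

For type (ii), condition on $\mathcal U_j$, the internal randomness of the scheme, and a history after which the stage with index $j$ begins. The vector $\bm v_j$ is still uniform. Continue until round $T-1$ with the truncated losses of this stage, under two laws for $\bm v_j$, the received signals, and the control bits.

Under $\mathsf P$, the superposed signal of the owners is removed from the first round at which the accumulated $\SNR_{O_j}$ exceeds $\tau_0^2$, and from all later rounds. Queries precede transmission in each round, so this does not alter any query of the original stage. The retained signals $\bm m(t)$ are determined by $\bm v_j$ and what precedes $\bm y(t)$. By the triangle inequality,
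\[
\sum_t\|\bm m(t)\|^2/\sigma^2\le N\tau_0^2 .
\]
Under $\mathsf P_0$, all signals of the owners are removed, and their control bits are replaced by independent fair bits. The queries of the non-owners are then independent of $\bm v_j$. Since $\|\bm z\|\le1/4$ in a ball, the event $\mathcal B$ that one of these queries is of type (ii) satisfies
\[
\mathsf P_0(\mathcal B)\le KQT\,e^{-8(N-2d)\tau_0^2}.
\]
Let $\bm n(t)$ denote the noise under $\mathsf P_0$. The likelihood ratio is at most
\[
2^{KQT}\exp\sum_t\Big(\frac{\langle\bm m(t),\bm n(t)\rangle}{\sigma^2}-\frac{\|\bm m(t)\|^2}{2\sigma^2}\Big).
\]
The square of the exponential equals the mean-one Gaussian likelihood ratio for the shifts $2\bm m(t)$, multiplied by $\exp\sum_t\|\bm m(t)\|^2/\sigma^2$. The second moment of the likelihood ratio under $\mathsf P_0$ is therefore at most $4^{KQT}e^{N\tau_0^2}$. By the Cauchy--Schwarz inequality,
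\[
\mathsf P(\mathcal B)^2\le4^{KQT}KQT\exp\big(N\tau_0^2-8(N-2d)\tau_0^2\big).
\]

All these probabilities tend to zero as $N\to\infty$, and there are only $d$ indices. For $N\ge N_0$, Lemma \ref{lem3} thus shows that the true output has $\|\nabla F(\hat{\bm w})\|\ge\epsilon_3/2$ with probability at least $1/2$. By averaging, the same holds for some fixed orthonormal system. After rescaling, the expected squared gradient is at least $\epsilon_3^2L\Delta/(16L_0d)$. The two choices of $d$ give the two claims. \qed

\subsection{Proof of Theorem \ref{thm4}}
Let $n$ be the largest integer with $n\le\rho$ and $2^nn^2\le T$. Then $n\ge1$ and $n\gtrsim\ell$. Take $n$ consecutive blocks of $\lfloor T/n\rfloor$ rounds. For $1\le i\le n$, the $i$-th channel sequence has
\[
|h_k(t)|^2=\frac{2^ln\sigma^2}{s^2T\bar P}\quad\text{for all }k\text{ and all }t\text{ in block }l\le i,
\]
and zero gains afterwards. Using power $n\bar P$ in block $i$ alone is feasible and gives $\SNR_S=2^in^2/T\le1$ there. By \eqref{Hlower}, this sequence has $H_1\ge2^{i-1}n$.

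Fix a set $S$ of $s$ devices. Let $x_l$ be the fraction of their combined budget $sT\bar P$ that the scheme spends in block $l$. By causality, $x_l$ is the same for all sequences with $i\ge l$. Feasibility on the last sequence gives $\sum_lx_l\le1$. On the $i$-th sequence, the cover with one interval and the set $S$ yields, by the Cauchy--Schwarz inequality,
\[
H_1(p)\le1+n\sum_{l\le i}2^lx_l .
\]
Since $\sum_{i=1}^n2^{-i}\sum_{l\le i}2^lx_l\le2$, some $i$ has $H_1(p)\le1+2^{i+1}\le6H_1/n$. Apply the second claim of Theorem \ref{thm3} to that sequence. \qed

\subsection{Proof of Lemmas}
\noindent\textbf{Proof of Lemma \ref{lem1}.}
(a) The two terms of \eqref{f} give $p_k(t)\le a_k(t)\nu T\bar P_k$ and $p_k(t)\le P_k^{\max}$, respectively. In a capped frame, the same calculation gives $p_k(t)\le\bar P_k$. Also $a_k=\sum_ta_k(t)=1-r_k\in[0,1]$, which proves the claims about energy and weights. By \eqref{b}, $\vartheta\sum_tb(t)^2\le\sum_ka_k\le K$, which is the noise bound.

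(b) Make each silent round and each frame an interval of a cover. For a frame $I$, choose a set $S$ of $s$ devices whose residuals are positive just before its last round. Such devices exist because the frame had not yet closed. For $k\in S$, we have $a_k(t)=f_{k,t}(b(t))$ on $I^\circ$, and these values sum to less than $1$.

Choose $b_t>b(t)$ so close to $b(t)$ that, for each $k\in S$, the values $f_{k,t}(b_t)$ still sum to less than $1$ and remain below the residuals of their rounds. Since $b(t)$ is maximal in \eqref{b},
\begin{equation}\label{dual}
\sum_{k\in S}f_{k,t}(b_t)\le\vartheta b_t^2\quad(t\in I^\circ),\qquad
\sum_{t\in I^\circ}\sum_{k\in S}f_{k,t}(b_t)\le s\le K .
\end{equation}

Let $p$ be any feasible array. Let $S'_t\subseteq S$ contain the devices for which the first term of \eqref{f} attains the minimum at $b_t$, and let $S''_t=S\setminus S'_t$. By \eqref{dual}, $\sum_{k\in S'_t}\nu T\bar P_k|h_k(t)|^2\le\vartheta$. The Cauchy--Schwarz inequality gives
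\[
\Big(\sum_{k\in S'_t}\sqrt{p_k(t)}|h_k(t)|\Big)^2\le\vartheta\sum_{k=1}^K\frac{p_k(t)}{\nu T\bar P_k}.
\]
For the remaining devices, the maximum power constraint and \eqref{dual} give
\begin{equation}\label{peak}
\Big(\sum_{k\in S''_t}\sqrt{p_k(t)}|h_k(t)|\Big)^2\le\frac1{b_t^2}\Big(\sum_{k\in S}f_{k,t}(b_t)\Big)^2\le\vartheta\sum_{k\in S}f_{k,t}(b_t).
\end{equation}
Using $(x+y)^2\le2x^2+2y^2$ and $\omega\vartheta/\sigma^2=1/K$, we obtain
\[
\omega\sum_{t\in I^\circ}\SNR_S(t;p)\le2+\frac2{\nu K}\sum_{k=1}^K\sum_{t\in I}\frac{p_k(t)}{T\bar P_k}.
\]
Sum over the frames, apply \eqref{budget}, and add the number $T_0+J$ of intervals. The cover does not depend on $p$, so \eqref{certificate} follows. For capped frames, \eqref{peak} holds for the whole of $S$ with an extra factor $\rho$. Each such frame costs at most $1+\rho$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem2}.}
Write $\bm g=\nabla F(\bm w)$, $\bm g_k=\nabla F_k(\bm w)$, and $G=G(\bm w)$. Let $\bm e_k(i)=\tilde{\bm g}_k(i)-\nabla F_k(\bm w_k(i))$, and put
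\[
\bm z_k=\frac1n\sum_{i<n}\bm e_k(i),\qquad Z_k=\frac1n\max_{i\le n}\Big\|\sum_{i'<i}\bm e_k(i')\Big\| .
\]
The vectors $\bm z_k$ are independent and centered, with $\E\|\bm z_k\|^2\le\xi^2/n$. Doob's $L^2$ inequality gives $\E Z_k^2\le4\xi^2/n$. By \eqref{local} and smoothness, $Y_k=\max_{i\le n}\|\bm w_k(i)-\bm w\|$ satisfies $Y_k\le\lambda n(\|\bm g_k\|+LY_k+Z_k)$. Since $\alpha\le1/4$,
\begin{equation}\label{drift}
\|\bm\theta_k-\bm g_k-\bm z_k\|\le LY_k\le2\alpha(\|\bm g_k\|+Z_k).
\end{equation}
Hence $\|\bm\theta_k\|\le\frac32(\|\bm g_k\|+Z_k)$, and \eqref{norm} gives $\E M\le9\kappa G^2+36K\xi^2/n$.

Let $\bar{\bm g}=\frac1K\sum_ka_k(\bm\theta_k-\bm z_k)$ and $\bar Z=\frac1K\sum_kZ_k$. By Lemma \ref{lem1}(a), the Cauchy--Schwarz inequality, and \eqref{drift},
\[
\|\bar{\bm g}-\bm g\|\le\sqrt{\frac{s-1}K}\,G+2\alpha(G+\bar Z)\le\Big(1-\frac\mu2\Big)\|\bm g\|+\beta,
\]
where $\beta=\sqrt{(s-1)/K}\,\zeta+2\alpha(\zeta+\bar Z)$ satisfies $\E\beta^2\le W_1$. The weights are fixed, so $\hat{\bm\theta}-\bar{\bm g}$ has mean zero. Therefore
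\[
\E\langle\bm g,\hat{\bm\theta}\rangle\ge\frac\mu2\|\bm g\|^2-\|\bm g\|\,\E\beta\ge\frac\mu4\|\bm g\|^2-\frac{W_1}\mu .
\]
Given the local updates, the receiver noise in \eqref{estimate} is centered, with second moment at most $\omega M$. Since $\|\bar{\bm g}\|\le2\|\bm g\|+\beta$,
\[
\E\|\hat{\bm\theta}\|^2\le8\|\bm g\|^2+4W_1+\frac{4\xi^2}{Kn}+\omega\E M\le9A\|\bm g\|^2+4W_1+36W_2 .
\]
Insert both estimates into $F(\bm w^+)\le F(\bm w)-\gamma\langle\bm g,\hat{\bm\theta}\rangle+\frac{L\gamma^2}2\|\hat{\bm\theta}\|^2$ and use $\gamma\le\mu/(36AL)$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem3}.}
If a differentiable function is $1$-Lipschitz and vanishes at the origin, then its product with $\Lambda(\|\cdot\|/r)$ has gradient norm at most $5$, for any $r>0$. Thus
\[
\|\nabla\Phi\|,\ \|\nabla\Psi\|\le5\epsilon_1,\qquad\|\nabla\Xi\|\le5\epsilon_3,\qquad\|\nabla B(\bm x)-\bm x\|\le5\sqrt d .
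\]
The sum in \eqref{base} vanishes at $\bm 0$, is $\sqrt d$-Lipschitz, and has a $2$-Lipschitz gradient. Since $R_0=6\sqrt d$, the product rule shows that $\nabla B$ is Lipschitz with an absolute constant. The functions $\Phi,\Psi,\Xi$ are smooth, are supported in their ball, and have Hessians of norm $O(1/\delta)$. The balls are disjoint, so $L_0=O(q/\delta)$. Also $F(\bm 0)=0$ and $F(\bm x)\ge\frac12\|\bm x\|^2-\sqrt d\|\bm x\|-1\ge-2d$.

Next, $|x-\min\{1,2x_+\}|$ is the distance from $x$ to $\{0,1\}$, and $\Upsilon'(x)$ differs from $\min\{1,2x_+\}$ by at most $2\delta_0$. Hence, if $\|\bm x\|\le R_0$ and $\bm y$ is orthogonal to all $\bm u_l$,
\begin{equation}\label{distance}
\|\nabla B(\bm x)-\bm y\|\ge\operatorname{dist}(\bm x-\bm y,\mathcal V)-\delta\epsilon_3 .
\end{equation}
If $\|\bm x\|\ge R_0$, then $\|\nabla F(\bm x)\|\ge\sqrt d$. If $\|\bm x\|<R_0$, $\langle\bm u_d,\bm x\rangle\le1/2$, and $\bm x$ lies in no ball, then $\operatorname{dist}(\bm x,\mathcal V)\ge1/4$, and \eqref{distance} gives the required gradient bound. Outside the balls all losses coincide, so the heterogeneity conditions hold there.

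In a ball of level $j$, let $D=\Psi-\Xi/q$. We claim that
\begin{equation}\label{claim}
\|\nabla F\|\ge\epsilon_3/2\qquad\text{and}\qquad\|\nabla F\|\ge(1-\delta)\|\nabla D\| .
\end{equation}
Put $\varrho=\|\bm z-\epsilon_1\bm v_j\|$. There are four cases.
\begin{enumerate}
\item Suppose $\|\bm z\|\ge1/8$. Then $\nabla\Xi=\bm 0$, and \eqref{distance} gives $\|\nabla F\|\ge1/8-\epsilon_3-5\epsilon_1\ge5\epsilon_1\ge\|\nabla D\|$.
\item Suppose $\|\bm z\|<1/8$ and $\varrho>2\epsilon_2$. Then $\nabla F=\nabla B-\epsilon_1\bm v_j$ has norm at least $2\epsilon_2-\epsilon_3$ by \eqref{distance}, and its component along $\bm v_j$ is $\tau-\epsilon_1$. The vector $\nabla D=\epsilon_1\psi'(\tau)\bm v_j$ vanishes unless $\tau<\delta\epsilon_1$. In that case, $\|\nabla F\|\ge(1-\delta)\epsilon_1$.
\item Suppose $\epsilon_2\le\varrho\le2\epsilon_2$. Then $\|\bm z\|<1/8$ and $\tau>\delta\epsilon_1$, so $\nabla\Psi=\bm 0$. By \eqref{distance}, $\|\nabla F\|\ge\epsilon_2-6\epsilon_3\ge5\epsilon_3\ge\|\nabla D\|$.
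\item Suppose $\varrho<\epsilon_2$. Again $\nabla\Psi=\bm 0$, and $\nabla\Xi=\epsilon_3\bm u_j$. With $x_j=\langle\bm u_j,\bm x\rangle\in(-\epsilon_2,\epsilon_2)$, the component of $\nabla F$ along $\bm u_j$ is $x_j-\Upsilon'(x_j)-\epsilon_3\le\delta_0-\epsilon_3\le-(1-\delta)\epsilon_3$, while $\|\nabla D\|\le\epsilon_3$.
\end{enumerate}
This proves \eqref{claim}. By \eqref{losses}, the owners have $F_k=F-qD$ and the other devices have $F_k=F+D$. Therefore
\[
\frac1K\sum_k\|\nabla F_k\|^2=\|\nabla F\|^2+q\|\nabla D\|^2\le\chi\|\nabla F\|^2,
\]
and $\max_k\|\nabla F_k\|\le(1+q/(1-\delta))\|\nabla F\|\le\chi\|\nabla F\|$. \qed

\end{document}
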